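# Ideal Storage at Every Bus Makes Lossless AC Optimal Power Flow Approximable

Claude

*Autonomous unpublished manuscript*

**Abstract**—Storage couples the periods of an optimal power flow problem and is usually seen as making it harder. We show that under the sinusoidal power flow law it can make the problem much easier. We consider lossless networks with fixed voltage magnitudes, arbitrary topology and arbitrary line ratings. Suppose every bus has an ideal battery, which may hold arbitrarily little energy but can be cycled quickly. Then a semidefinite program of polynomial size describes the deliverable injections within a factor $O(\Lambda\log^4 n)$, or $O(\Lambda\log n)$ on planar networks. Here $n$ is the number of buses and $\Lambda$ is logarithmic in the ratio of the largest to the smallest angle limit. The maximum loadability can therefore be approximated within this factor. If only the generators have batteries, approximating it within any polynomial factor is NP-hard, even on planar networks with $\Lambda=O(\log n)$. We also prove that batteries at every bus allow at least $4/15$ of any DC-feasible transfer to be delivered exactly. The guaranteed fraction tends to $1/3$ for small angle limits, and $1/3$ is best possible. Without storage, no positive fraction can be guaranteed.

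## I. INTRODUCTION

Optimal power flow (OPF) schedules generation at least cost, subject to the laws and limits of the transmission network. Chandy, Low, Topcu and Xu [1] added batteries to this problem and thereby turned it into one of optimal control. They began with the sinusoidal law for real power and replaced it by its linearization, the DC model. Storage then has a single function, which is to move energy between periods. In this paper we keep the sinusoidal law and ask what a network with storage can deliver, and whether that can be computed.

Much is known about the nonlinear problem; see the survey [2]. Convex relaxations give the global optimum when a rank condition holds [3], a result extended to storage in [4]. Under suitable conditions on the bus constraints, they are also exact on trees [5] and on meshed networks fitted with phase shifters [6]. The convex hull of the injection region is known for lossless cycles [5], and networks of bounded treewidth can be solved to a given tolerance [7]. In general the problem is strongly NP-hard, even without losses and with fixed voltage magnitudes [8]. The DC model often predicts feasibility well [9], but the rigorous version of this test involves a factor that depends on the network [10]. We know of no earlier efficient method with a polylogarithmic guarantee for all topologies and all line ratings.

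We obtain such a guarantee from a second function of storage. A bus with a battery needs to balance its power only on average, so the network can alternate among operating points. This replaces the injection region by its convex hull, as in the theory of relaxed controls [11]. Convexity alone gives no algorithm, since optimizing a linear function over the hull is the same as optimizing it over the original region. The difficulty lies in the cubic term of the sine. For general cubic forms, fixing one factor at random and solving a semidefinite program for the other two loses a factor of about $\sqrt n$ [12]. Our main technical step shows that, for the cubic forms of power flow, one factor can be taken from a short list that depends only on the network. The loss is then polylogarithmic.

Section II gives the model. Section III treats networks with a battery at every bus. There we construct the convex model, prove its guarantee, and determine how far the DC model can be trusted. Section IV shows that no comparable guarantee is possible when batteries are placed only at generators, as in [1], unless NP-hard problems can be solved efficiently. Section V discusses limitations.

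## II. MODEL AND PROBLEM FORMULATION

The network is a connected simple graph with a set $\mathcal N$ of $n\ge2$ buses and $m$ lines. For a line $e=(i,j)$ and a function $v$ on the buses, put $\Delta_e v=v_i-v_j$. The power sent from $i$ to $j$ is $Y_e\sin\Delta_e\theta$, where $Y_e>0$ includes the fixed voltage magnitudes. The line has rating $\bar q_e\in(0,Y_e]$, and we write $\ell_e=\bar q_e/Y_e$. Angles $\theta\in\mathbb R^n$ are *admissible* if

$$|\Delta_e\theta|\le\arcsin\ell_e\quad\text{for all } e. \tag{1}$$

As in [1], [8], angles are real numbers, so states that wind around a loop are excluded. Define

$$H=\max_e\ell_e,\qquad \ell_{\min}=\min_e\ell_e,\qquad \Lambda=1+\lceil\log_2(H/\ell_{\min})\rceil .$$

The vector of net exports is $\mathbf A\sin\Delta\theta$. The column of $\mathbf A$ for $e=(i,j)$ has $Y_e$ in row $i$ and $-Y_e$ in row $j$.

Period $t=1,\dots,T$ is the time interval $[t-1,t]$. During it, bus $i$ has demand $d_i(t)\ge0$ and generates $g_i(t)\in[0,\bar g_i]$, where $0\le\bar g_i\le\infty$. Within a period, the angles may be switched finitely many times among admissible values. The battery levels obey

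$$\dot b=g(t)-d(t)-\mathbf A\sin\Delta\theta,\qquad 0\le b\le B, \tag{2}$$

with $b(0)$ given. A bus without a battery has $B_i=0$ and must balance at every instant. The *exact problem* is to minimize

$$\sum_{t=1}^T\sum_{i\in\mathcal N}\big\{c_i(g_i(t),t)+h_i(b_i(t))\big\} \tag{3}$$

subject to (1) and (2), where $c_i(\cdot,t)$ and $h_i$ are convex.

We also consider the *loadability* $s^*$ for a given pattern $d\ge0$, $d\ne0$. This is the supremum of those $s\ge 0$ for which the constant demand $sd$ can be served over every horizon.

Assumption A0 below summarizes the model and holds throughout. Assumption A1 is used where stated.

- **A0:** Lines are lossless, voltage magnitudes are fixed, reactive power is unconstrained, and transients are ignored. Batteries have no losses and no rate limits.
- **A1:** Every bus has a battery, with $0<b_i(0)<B_i$.

For a convex set $\mathcal K\subset\mathbb R^m$ of normalized line flows, define the convex program

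**OPF-S($\mathcal K$)**

$$\begin{aligned}\min\quad&(3)\\ \text{s.t.}\quad& b(t)=b(t-1)+g(t)-d(t)-\mathbf Af(t),\\ &f(t)\in\mathcal K,\quad 0\le g(t)\le\bar g,\quad 0\le b(t)\le B .\end{aligned}$$

Similarly, let $s(\mathcal K)$ be the supremum of those $s\ge0$ with $g-sd\in\mathbf A\mathcal K$ for some $0\le g\le\bar g$. Two choices of the set are basic:

$$\mathcal P=\{\Delta x:\ |\Delta_ex|\le\ell_e\text{ for all }e\},\qquad \mathcal F=\operatorname{conv}\{\sin\Delta\theta:\ \theta\text{ admissible}\}.$$

The set $\mathcal P$ gives the DC model of [1].

Call a feasible point of OPF-S($\mathcal K$) *executable* if the following holds for every $\eta>0$. There are admissible, piecewise constant angles that, with the same generation, produce the same end-of-period battery levels, and every level stays in $[-\eta,B_i+\eta]$. Such a point can be run under the exact flow law, at the same cost, with arbitrarily little additional storage at each bus.

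*Lemma 1:*

1. Averaging the flows of an exact schedule over each period gives a feasible point of OPF-S($\mathcal F$) with the same cost.
2. Every feasible point of OPF-S($\mathcal F$) is executable.
3. Under A1, $s^*=s(\mathcal F)$.

*Proof:* Part 1 follows by integrating (2).

For part 2, write $f(t)$ as a convex combination of finitely many vectors $\sin\Delta\theta$. Divide the period into $M$ equal cycles, and use each $\theta$ for its share of every cycle. Then $b_i$ agrees with its linear interpolation at the ends of the cycles. In between, it differs by at most $(2/M)\sum_{e\ni i}\bar q_e$.

The same construction with constant generation gives $s^*\ge s(\mathcal F)$ under A1. Conversely, suppose $sd$ can be served for every $T$. Average (2) over $[0,T]$ and let $T\to\infty$. Since $b$ is bounded and $\mathcal F$ is compact, $g-sd\in\mathbf A\mathcal F$ for some $0\le g\le \bar g$. ∎

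**Notations.** Operations on vectors indexed by lines are entrywise. Thus $\Delta\psi\,\|\Delta v\|^2$ has entries $\Delta_e\psi\,\|\Delta_ev\|^2$. We write $\operatorname{dist}$ for the shortest-path distance with line lengths $\ell_e$. For $v$ with values in a Euclidean space, $\operatorname{Lip}(v)=\max_e\|\Delta_ev\|/\ell_e$; this equals the Lipschitz constant of $v$ with respect to $\operatorname{dist}$. Admissible angles have $\operatorname{Lip}(\theta)\le\pi/2$, and every $\theta$ with $\operatorname{Lip}(\theta)\le1$ is admissible. The constants $C_0,C_1,C_2$ are absolute.

We often use the following rule. If $\mathcal S$ is compact, convex and symmetric about $0$, and $z(\omega)\in\lambda(\omega)\mathcal S$ with $\lambda\ge 0$, then $\int z\,d\mu\in(\int\lambda\,d|\mu|)\,\mathcal S$. The set $\mathcal F$ has these three properties.

## III. STORAGE AT EVERY BUS

### A. Convex model

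Our model adds a semidefinite correction to the DC flows. The correction is built from random partitions, for which we use the following known result.

*Padded partitions* [13]–[15]: For every $r>0$ one can sample, in polynomial time, a partition of $\mathcal N$ into parts of $\operatorname{dist}$-diameter at most $r$ with the following property. Each bus, with probability at least $1/2$, is at distance at least $r/\beta$ from all buses outside its part. One can take $\beta=O(\log n)$ in general and $\beta=O(1)$ for planar networks. We take $\beta\ge 1$.

Put $r_k=2^{k-1}\ell_{\min}$, so that $r_0<\ell_{\min}$ and $r_{\Lambda-1}<H\le r_\Lambda$. For each $k=0,\dots,\Lambda-1$, proceed as follows.

Sample $M=\lceil 8\ln 2n\rceil$ partitions at scale $r_k$. By Hoeffding's inequality, with probability at least $1/2$ every bus has the padding property in at least $M/4$ of them. Repeat until this happens. For each sampled partition $S$, let $S(i)$ be the part containing $i$, and set

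$$\tau_S(i)=\min\Big\{1,\ \frac{\beta}{r_k}\operatorname{dist}\big(i,\mathcal N\setminus S(i)\big)\Big\},\qquad \nu(i)=\Big(\frac1M\sum_S\tau_S(i)^2\Big)^{1/2}.$$

The distance to the empty set is taken to be infinite. Take a Hadamard matrix whose order lies in $[n,2n)$, and assign distinct columns to the parts of each partition. For each partition $S$ and each row $\epsilon$, define

$$\psi(i)=\epsilon_{S(i)}\,\tau_S(i)/\nu(i). \tag{4}$$

Signed distances to the boundaries of a partition were used by Rao [15] to embed planar metrics. Let $\Psi_k$ be the list of the functions (4), and let

$$\Psi=\Big\{\pm\frac{r_k}{8\beta}\,\psi:\ \psi\in\Psi_k,\ 0\le k<\Lambda\Big\}.$$

This family has $O(\Lambda n\log n)$ members. By Lemma 2 below, each has $\operatorname{Lip}\le1$. Define

$$\mathcal Q=\operatorname{conv}\big\{\Delta\psi\,\|\Delta v\|^2:\ \psi\in\Psi,\ \operatorname{Lip}(v)\le1\big\}, \tag{5}$$

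where $v$ may take values in any Euclidean space. The set $\mathcal Q$ is compact, convex and symmetric.

For an $n\times n$ matrix $X$ and $e=(i,j)$, write $X(e)=X_{ii}+X_{jj}-2X_{ij}$. Passing to Gram matrices shows that $f\in\mathcal Q$ exactly when there are matrices $X^\psi\succeq0$ and numbers $\mu_\psi\ge0$ with

$$f_e=\sum_{\psi\in\Psi}\Delta_e\psi\;X^\psi(e),\qquad X^\psi(e)\le\mu_\psi\ell_e^2,\qquad \sum_{\psi\in\Psi}\mu_\psi\le1 . \tag{6}$$

Our convex model is

$$\mathcal K=\frac\pi2\,\mathcal P+C_2\,\beta^3\Lambda\,\mathcal Q, \tag{7}$$

with the constant $C_2$ of Lemma 6.

### B. Main results

*Theorem 1:* Suppose A0 holds. The set $\mathcal K$ has a semidefinite description of polynomial size, which can be constructed in expected polynomial time. It satisfies

$$\mathcal K/\kappa\subseteq\mathcal F\subseteq\mathcal K, \tag{8}$$

where $\kappa=O(\Lambda\log^4n)$ in general and $\kappa=O(\Lambda\log n)$ for planar networks. Consequently:

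1. Under A1, $s(\mathcal K)/\kappa\le s^*\le s(\mathcal K)$.
2. The value of OPF-S($\mathcal K$) is at most the cost of every exact schedule. Each of its feasible points is executable once all $Y_e$ and $\bar q_e$ are multiplied by $\kappa$.
3. Each feasible point of OPF-S($\mathcal K/\kappa$) is executable on the given network.

The enlargement in part 2 amounts to replacing each line by $\kappa$ parallel circuits. The factor $\kappa$ does not depend on the horizon, demands, costs or battery sizes. It depends on the admittances and ratings only through $\Lambda$.

The second result concerns the linearization made in [1].

*Theorem 2:* Suppose A0 holds.

1. On every network, $\mathcal P\subseteq(3+\tfrac34H^2)\,\mathcal F$. Hence every schedule that is feasible in the DC model, with all ratings divided by $3+\frac34H^2$, is executable. Under A1,
$$s^*\ge\frac{s(\mathcal P)}{3+\frac34H^2}\ge\frac4{15}\,s(\mathcal P).$$
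2. For every $H\in(0,1]$, there are networks satisfying A1 with $s^*\le(\frac13+O(H^2))\,s(\mathcal P)$.
3. For every $H\in(0,1]$, the ratio $s^*/s(\mathcal P)$ can be arbitrarily small if there are no batteries, or batteries only at generators.

The next two examples show why the familiar models cannot replace $\mathcal K$ in Theorem 1.

#### Example 1: A ring under constant demand.

Let $n\ge4$ and $n\equiv1\pmod 3$. The lines $(i,i+1)$ have $Y_e=1$, and the line $(1,n)$ has $Y_e=1/n$. All lines have $\ell_e=\sin\delta$, with $0<\delta\le\pi/2$. Bus 1 has an unlimited generator, and bus $n$ has unit demand.

In a steady state, the angle differences along the path are equal and sum to at most $\delta$. The loadability is therefore at most $2\delta/(n-1)$. The same bound holds for $s(\mathcal P)$.

Now assume A1, and cycle through $\theta_i=\frac\delta2\,((k-i)\bmod 3)$ for $k=0,1,2$. Each path line sees the angles $\delta/2,\delta/2,-\delta$ in some order, and the line $(1,n)$ sees angle $0$. Thus

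$$s^*\ge\tfrac13\big(2\sin\tfrac\delta2-\sin\delta\big)>0,$$

independently of $n$. For fixed $\delta$, storage raises the loadability by a factor $\Omega(n)$, although nothing in the data varies in time. The DC model misses this entirely. The mechanism is a ratchet effect of the kind known in physics [16].

The standard semidefinite relaxation [3] errs in the other direction. From $|\sin y-y|\le|y|^3/6$ we get $s^*\le 2\delta/(n-1)+\delta^3/6$. The relaxation replaces $e^{\mathrm i(\theta_j-\theta_k)}$ by the entries of a matrix $W\succeq0$ with unit diagonal. It admits

$$W_{jk}=1-a+a\,e^{2\pi\mathrm i(k-j)/3},\qquad a=\tfrac23(1-\cos\delta).$$

This matrix respects the line limits and carries the flow $(1-\cos\delta)/\sqrt3$ along the path. For $\delta=n^{-1/2}$, it overestimates $s^*$ by a factor $\Omega(\sqrt n)$.

#### Example 2: Unequal ratings.

Take four buses satisfying A1, with all $Y_e=1$. Lines $(1,2)$ and $(3,4)$ have $\ell_e=1$, while lines $(1,3)$ and $(2,4)$ have $\ell_e=\varepsilon$. Buses 1 and 4 have unlimited generators, and buses 2 and 3 have unit demand.

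The flows on $(1,2)$ and $(3,4)$ always differ by $O(\varepsilon)$, so $s^*=O(\varepsilon)$. Suppose instead that the graph of the sine is convexified separately on each line, as with the envelopes in [17]. Then flows $\pm(\sqrt2-1)/3$ are allowed at zero angle. The resulting error is a factor $\Omega(1/\varepsilon)$, whereas $\kappa=O(\log(1/\varepsilon))$.

### C. Proof of the inner bound and of Theorem 2

We first record the properties of the functions (4). Let $\Gamma_k(i,j)$ be the average of $\psi(i)\psi(j)$ over $\psi\in\Psi_k$.

*Lemma 2:* Every $\psi\in\Psi_k$ satisfies $|\psi|\le2$ and $\operatorname{Lip}(\psi)\le8\beta/r_k$. Moreover $\Gamma_k(i,i)=1$, and $\Gamma_k(i,j)=0$ if $\operatorname{dist}(i,j)>r_k$.

*Proof:* Put $L=\beta/r_k$. Within a part, $\tau_S$ is $L$-Lipschitz. If $i$ and $j$ lie in different parts, then $\tau_S(i)$ and $\tau_S(j)$ both lie in $[0,L\operatorname{dist}(i,j)]$. So $\operatorname{Lip}(\tau_S)\le L$, and the numerator of (4) has $\operatorname{Lip}\le2L$.

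Padding gives $\frac12\le\nu\le1$, and the triangle inequality gives $\operatorname{Lip}(\nu)\le L$. Hence $\operatorname{Lip}(1/\nu)\le4L$, and the bounds on $\psi$ follow. Orthogonality of the Hadamard columns gives

$$\Gamma_k(i,j)=\frac1M\sum_{S:\,S(i)=S(j)}\frac{\tau_S(i)\tau_S(j)}{\nu(i)\nu(j)},$$

which proves the remaining claims. ∎

The next lemma shows that switching can replace the sine by other flow laws, exactly and on all lines at once. Averaging out a nonlinearity is the idea of dither [18]. Here the perturbations must also come from bus angles and respect every line limit. We achieve this by passing a given vector of angles through a shifted staircase.

Fix $\sigma\in(0,1]$. For $\varphi\in C^2[0,H]$, let $w_{\sigma,\varphi}$ be the odd function determined on $[0,H]$ by

$$w(0)=0,\qquad w'(0)=\sigma\varphi(0),\qquad w''(y)=-\sigma^2\varphi(y)\sin\sigma y . \tag{9}$$

Put

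$$\|\varphi\|=|\varphi(H)|+2H|\varphi'(H)|+\int_0^H(a+H)\,|\varphi''(a)|\,da .$$

If $\varphi$ is nonnegative, nonincreasing and convex, integration by parts gives $\|\varphi\|=\varphi(0)-H\varphi'(0)$.

*Lemma 3:* If $x\in\mathbb R^n$ and $\operatorname{Lip}(x)\le1$, then $w_{\sigma,\varphi}(\Delta x)\in\|\varphi\|\,\mathcal F$.

*Proof:* For $0<a\le H$, let $R_a:\mathbb R\to\mathbb R$ be a continuous staircase. It has slope $1$ on intervals of length $a$, which alternate with flat intervals of length $H$. For every $u$, the angles $\theta_i^u=\sigma R_a(x_i+u)$ are admissible.

Consider a line with $\Delta_ex=y\in[0,H]$. An interval of length $y$ overlaps at most one rising interval. As $u$ runs through a period, the overlap grows from $0$ to $z=\min\{a,y\}$, stays there for a length $|a-y|$, and returns to $0$. Therefore

$$\int_0^{a+H}\sin\Delta_e\theta^u\,du=\frac2\sigma(1-\cos\sigma z)+|a-y|\sin\sigma z=:k_a(y).$$

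Extend $k_a$ to an odd function. By antisymmetry the identity also holds for negative $y$, so $k_a(\Delta x)\in(a+H)\mathcal F$.

For $0\le y<a$ we have $k_a'(y)=\sin\sigma y+\sigma(a-y)\cos\sigma y$. For $y>a$ we have $k_a'(y)=\sin\sigma a$. Thus $k_a$ solves (9) with $\varphi(y)=(a-y)^+$. Also, $\sin\sigma y$ solves (9) with $\varphi=1$, and $\sin(\sigma\Delta x)\in\mathcal F$.

Since (9) is linear in $\varphi$, the lemma follows from Taylor's formula

$$\varphi(y)=\varphi(H)-\varphi'(H)(H-y)+\int_0^H\varphi''(a)(a-y)^+\,da .\qquad∎$$

*Lemma 4:* If $x\in\mathbb R^n$ and $\operatorname{Lip}(x)\le1$, then $\Delta x\in(3+\frac34H^2)\mathcal F$ and $(\Delta x)^3\in C_0\mathcal F$.

*Proof:* Let $\rho=H/4$, and put

$$\varphi_1(y)=8(1-\rho y),\qquad \varphi_2(y)=(1-\rho y)\sec(y/2).$$

Both $w_{1/2,\varphi_1}$ and $w_{1,\varphi_2}$ have second derivative $-2(1-\rho y)\sin(y/2)$ on $[0,H]$. Their slopes at $0$ are $4$ and $1$. Hence

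$$w_{1/2,\varphi_1}(y)-w_{1,\varphi_2}(y)=3y .$$

Clearly $\|\varphi_1\|=8(1+\rho H)$. The function $\varphi_2$ is positive, and

$$\varphi_2''(y)\cos\tfrac y2=\tfrac14(1-\rho y)\big(1+2\tan^2\tfrac y2\big)-\rho\tan\tfrac y2\ \ge\ \tfrac3{16}-\tfrac14\tan\tfrac12>0 .$$

The inequality $\varphi_2'(H)\le0$ is equivalent to $(1-z^2)\tan z\le z$ at $z=H/2$. This holds because $\tan z\le z/(1-z^2/2)$. So $\varphi_2$ is convex and nonincreasing, and $\|\varphi_2\|=1+\rho H$. Lemma 3 now gives $3\Delta x\in9(1+H^2/4)\mathcal F$.

For the cube, take $\sigma=1$ and $\varphi(y)=y/\sin y$. This function is smooth on $[0,1]$, so $\|\varphi\|$ is bounded by an absolute constant. By (9), $w_{1,\varphi}(y)=y-y^3/6$. Combine Lemma 3 with the first claim. ∎

*Proof of Theorem 2:* Part 1 follows from Lemmas 1 and 4. For the loadability bound, divide the generation, the demand and the flows by the same factor.

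For parts 2 and 3, let $k$ be large and take all $Y_e=1$. Bus $0$ has an unlimited generator. It is joined to bus $k$ by a path of $k$ lines with $\ell_e=H/k$, and to another bus $z$ by one line with $\ell_e=H$. A line with $\ell_e=H/k^2$ joins $z$ to $k$. The demands are $H/k$ at bus $k$ and $H$ at bus $z$. The DC angles $x_j=-jH/k$ and $x_z=-H$ show that $s(\mathcal P)\ge1$.

Consider any mixture of admissible angles that serves $sd$, and write $\mathbb E$ for its average. Let $X=\theta_0-\theta_z$. By power balance, each path line has mean flow $sH/k+O(k^{-2})$, and $\mathbb E\sin X=sH+O(k^{-2})$. On each path line, the angle and its sine differ by $O(k^{-3})$. Summing the angles around the loop gives

$$\mathbb EX=sH+O(1/k),\qquad \mathbb E(X-\sin X)=O(1/k). \tag{10}$$

Since $|X|\le\delta:=\arcsin H$, the second relation gives $\mathbb EX^3=O(H^5+1/k)$. Apply the inequality $3y-4y^3\le1$, valid on $[-1,1]$, to $y=X/\delta$. This yields

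$$\mathbb EX\le\frac\delta3+\frac{4\,\mathbb EX^3}{3\delta^2}=\frac H3+O(H^3)+O\Big(\frac1{kH^2}\Big).$$

Taking $k$ large proves part 2.

If no bus other than $0$ has a battery, then (10) holds at each instant, without averaging. As $k\to\infty$, this forces $X\to0$ and hence $s\to0$. This proves part 3. ∎

We complete the inner bound by a random projection argument, as in Nemirovski, Roos and Terlaky [19].

*Lemma 5:* $\mathcal Q\subseteq C_1(\log n)\,\mathcal F$.

*Proof:* Let $\psi$ and $z$ be scalar functions with $\operatorname{Lip}\le1$. The identity

$$6\,\Delta\psi\,(\Delta z)^2=(\Delta\psi+\Delta z)^3+(\Delta\psi-\Delta z)^3-2(\Delta\psi)^3$$

and Lemma 4 give $\Delta\psi(\Delta z)^2\in3C_0\mathcal F$. By homogeneity, $\Delta\psi(\Delta z)^2\in3C_0\operatorname{Lip}(z)^2\mathcal F$ for every scalar $z$.

Now let $v$ be vector valued with $\operatorname{Lip}(v)\le1$. Put $z_i=\langle\zeta,v_i\rangle$, where $\zeta$ is a standard Gaussian vector. Then $\|\Delta v\|^2=\mathbb E(\Delta z)^2$. Each $\Delta_ez/\ell_e$ is a centered Gaussian with variance at most $1$, so $\mathbb E\exp(\operatorname{Lip}(z)^2/4)\le\sqrt2\,m$. By Jensen's inequality, $\mathbb E\operatorname{Lip}(z)^2\le4\ln(\sqrt2\,m)$. Averaging over $\zeta$ gives

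$$\Delta\psi\,\|\Delta v\|^2\in12\,C_0\ln(\sqrt2\,m)\,\mathcal F .$$

Since $m\le n^2$, the lemma follows. ∎

### D. Proof of the outer bound

We now show that the fixed family $\Psi$ captures the nonlinear part of every admissible flow.

*Lemma 6:* For every admissible $\theta$, we have $\Delta\theta-\sin\Delta\theta\in C_2\beta^3\Lambda\,\mathcal Q$.

*Proof:* Write $w(y)=y-\sin y$. We will use one consequence of (5). By polarization, $\langle a,a'\rangle=\|\frac{a+a'}2\|^2-\|\frac{a-a'}2\|^2$. Since $\mathcal Q$ is symmetric, for $\psi\in\Psi_k$ and any vector-valued $v,v'$ we get

$$\Delta\psi\,\langle\Delta v,\Delta v'\rangle\in\frac{16\beta}{r_k}\operatorname{Lip}(v)\operatorname{Lip}(v')\,\mathcal Q . \tag{11}$$

*Step 1: Separate the scales.* Regard each $\Gamma_k$ as a vector indexed by lines. Put

$$\Pi_k=\Gamma_k\Gamma_{k+1}\cdots\Gamma_{\Lambda-1},\qquad \Pi_\Lambda=1 .$$

Distinct buses are at distance at least $\ell_{\min}>r_0$, so $\Pi_0=0$ by Lemma 2. Telescoping gives $1=\sum_{k=0}^{\Lambda-1}\Pi_{k+1}(1-\Gamma_k)$. Since $\Gamma_k(i,i)=1$, the vector $1-\Gamma_k$ is the average of $\frac12(\Delta\psi)^2$ over $\psi\in\Psi_k$. It therefore suffices to prove that

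$$(\Delta\psi)^2\,\Pi_{k+1}\,w(\Delta\theta)\in O(\beta^3)\,\mathcal Q\qquad\text{for all }k\text{ and all }\psi\in\Psi_k . \tag{12}$$

Fix $k$ and $\psi$, and write $r=r_k$.

*Step 2: Expand $w$ at scale $r$.* Suppose $\Pi_{k+1}\neq0$ on a line $e=(i,j)$. Then $\operatorname{dist}(i,j)\le r_{k+1}=2r$. For $k+1<\Lambda$ this is Lemma 2, and for $k+1=\Lambda$ it follows from $\ell_e\le H\le r_\Lambda$. Since $\operatorname{Lip}(\theta)\le\pi/2$, we have $|\Delta_e\theta|\le R:=\pi r$ on every such line.

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and has support in $(-2,2)$. The function $y\mapsto R^{-3}w(Ry)\chi(y)$ is odd. Its first four derivatives are bounded by an absolute constant, because $R\le\pi$ and the power series of $w$ starts with the cubic term. Its Fourier sine coefficients on $[-2,2]$ therefore satisfy $c_p=O(p^{-4})$. Hence

$$w(y)=R^3\sum_{p\ge1}c_p\sin(\xi_py)\quad\text{for }|y|\le R,\qquad \xi_p=\frac p{2r}. \tag{13}$$

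*Step 3: Factor each term.* For each scale $l$, let

$$U_i^l=|\Psi_l|^{-1/2}\,(\phi(i))_{\phi\in\Psi_l}.$$

By Lemma 2 these are unit vectors, with $\langle U_i^l,U_j^l\rangle=\Gamma_l(i,j)$ and $\operatorname{Lip}(U^l)\le8\beta/r_l$. Put $Z_i=U_i^{k+1}\otimes\cdots\otimes U_i^{\Lambda-1}$, or $Z_i=1$ if the product is empty. Then

$$\|Z_i\|=1,\qquad\langle Z_i,Z_j\rangle=\Pi_{k+1}(i,j),\qquad \operatorname{Lip}(Z)\le\sum_{l>k}\frac{8\beta}{r_l}\le\frac{8\beta}r .$$

Fix $p$, and define

$$\alpha_i=\sin(\xi_p\theta_i)\,Z_i,\qquad \alpha_i'=\cos(\xi_p\theta_i)\,Z_i .$$

Both functions have norm at most $1$ and

$$\operatorname{Lip}\le\frac{8\beta}r+\frac{\pi p}{4r}\le\frac{9\beta p}r .$$

By Lemma 2, the products $\psi\alpha$ and $\psi\alpha'$ have $\operatorname{Lip}\le26\beta p/r$.

On a line $e=(i,j)$, use the product rule

$$\Delta_e(\psi\alpha)=\tfrac12(\psi_i+\psi_j)\,\Delta_e\alpha+\tfrac12(\alpha_i+\alpha_j)\,\Delta_e\psi,$$

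and the same rule for $\alpha'$. In the following difference, the terms containing $\psi_i+\psi_j$ cancel:

$$\begin{aligned}\langle\Delta_e(\psi\alpha'),\Delta_e\alpha\rangle-\langle\Delta_e(\psi\alpha),\Delta_e\alpha'\rangle&=\Delta_e\psi\,\big(\langle\alpha_i,\alpha_j'\rangle-\langle\alpha_j,\alpha_i'\rangle\big)\\&=\Delta_e\psi\;\Pi_{k+1}(i,j)\,\sin(\xi_p\Delta_e\theta).\end{aligned}$$

Multiply by $\Delta_e\psi$, and apply (11) to each of the two terms on the left. This gives

$$(\Delta\psi)^2\,\Pi_{k+1}\sin(\xi_p\Delta\theta)\in O(\beta^3p^2/r^3)\,\mathcal Q .$$

Finally, multiply by $R^3c_p$ and sum over $p$. The expansion (13) is valid wherever $\Pi_{k+1}\neq0$. Since $R=\pi r$ and $\sum_p|c_p|p^2=O(1)$, we obtain (12). ∎

*Proof of Theorem 1:* For admissible $\theta$ we have $\Delta\theta\in\frac\pi2\mathcal P$. Lemma 6 and the symmetry of $\mathcal Q$ then give $\sin\Delta\theta\in\mathcal K$. By convexity, $\mathcal F\subseteq\mathcal K$.

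By Lemmas 4 and 5, $\mathcal K\subseteq\kappa\mathcal F$ with

$$\kappa=\frac{15\pi}8+C_1C_2\,\beta^3\Lambda\log n .$$

The two bounds on $\beta$ give the two stated bounds on $\kappa$. The description of $\mathcal K$ is (6) and (7).

Parts 1–3 follow from (8) and Lemma 1. For part 1, divide $g$, $s$ and $f$ by $\kappa$. For part 2, note that the enlargement replaces $\mathbf A$ by $\kappa\mathbf A$ and leaves $\mathcal F$ unchanged. ∎

The square roots in (4) cause no difficulty in finite precision. For each line $e=(i,j)$, some $\psi\in\Psi_0$ has $|\Delta_e\psi|=2$. Apply (11) with $v$ and $v'$ the indicator functions of $i$ and $j$. This shows that $\mathcal Q$ contains $\pm\ell_{\min}^3/(16\beta)$ times each coordinate vector. Also $\mathcal Q\subseteq[-1,1]^m$. Rounding $\Psi$ to polynomially many bits thus changes $\mathcal Q$ by at most a factor of two, and the ellipsoid method [20] applies.

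## IV. STORAGE AT GENERATORS ONLY

We now return to the placement in [1], where demand buses have no batteries.

*Theorem 3:* Suppose A0 holds, and fix $c>0$. When only generator buses may have batteries, it is NP-hard to distinguish $s^*\ge1$ from $s^*\le n^{-c}$. This holds for any sizes of those batteries, including zero. It holds even for planar networks with $Y_e\in\{1,8/5\}$ and $\Lambda=O(\log n)$.

On this same class of networks, A1 and Theorem 1 give an approximation factor of $O(\log^2n)$. The generators in our construction are unlimited, so multiplying all $Y_e$ and $\bar q_e$ by $\kappa$ multiplies the bound on $s^*$ by $\kappa$. It is therefore also NP-hard to tell whether a demand can be served, or cannot be served even after an enlargement by any factor below $n^c$.

The proof uses a variant of the bridge circuit of Bienstock and Verma [8]. Let $\varepsilon>0$ be small. A *tie* is a line with $Y_e=1$ and $\ell_e=\varepsilon$. A *switch* from bus $x$ to bus $y$ has three internal buses $p,q,z$, with no demand, generation or storage. Its lines are:

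- $(x,p)$, $(p,q)$ and $(q,y)$, each with $Y_e=1$ and $\ell_e=4/5$;
- $(x,z)$, with $Y_e=1$ and $\ell_e=1$;
- $(z,y)$, with $Y_e=8/5$ and $\ell_e=1$;
- a tie between $q$ and $z$.

Let $u_0=\arcsin(3/5)$.

*Lemma 7:* For all admissible angles that balance the internal buses, there is a *state* $k\in\{-1,0,1\}$ with the following properties. The angle across the switch is $\theta_x-\theta_y=3ku_0+O(\varepsilon)$, and the power delivered to $y$ is $\frac{39}{25}k+O(\varepsilon)$. Each state can be attained with both error terms equal to zero.

*Proof:* Put $u=\theta_q-\theta_y$. Balance at $p$ gives $\theta_x-\theta_p=\theta_p-\theta_q=:u'$. Balance at $q$ gives $\sin u'=\sin u+O(\varepsilon)$. The cosine is at least $3/5$ on the permitted range, so $u'=u+O(\varepsilon)$.

The tie gives $\theta_z=\theta_q+O(\varepsilon)$. Balance at $z$ therefore yields

$$\sin2u-\tfrac85\sin u=2\sin u\,\big(\cos u-\tfrac45\big)=O(\varepsilon).$$

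On the permitted range, the zeros of this function are $0$ and $\pm u_0$, and all are simple. Hence $u=ku_0+O(\varepsilon)$. The angle across the switch is $u+2u'$, and the power delivered is $\frac{13}5\sin u+O(\varepsilon)$.

Conversely, the choice $u=u'=ku_0$ and $\theta_z=\theta_q$ balances the internal buses exactly. It is admissible because $\sin u_0<4/5$ and $2u_0<\pi/2$. ∎

*Proof of Theorem 3:* We reduce from exact cover by triples. This problem is NP-complete even when the incidence graph of elements and triples is planar [21].

First modify the instance. Add to each triple $S$ a private element $y_S$, and add the singleton set $\{y_S\}$. Add one further element $y_0$, which belongs only to the set $\{y_0\}$. These changes preserve planarity and do not affect the existence of an exact cover.

Each element becomes a bus with demand $39/25$, and each set becomes a bus with an unlimited generator. Each incidence becomes a switch from the set to the element. Around each set bus, join consecutive elements by ties, omitting duplicates. Such a tie can be drawn alongside the two switches concerned, so the network is planar. Connect any separate components by further ties between element buses. The number $n$ of buses does not depend on $\varepsilon$, and we may assume it is large. Take $c$ to be an integer, without loss of generality, and set $\varepsilon=n^{-c-2}$.

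Suppose an exact cover exists. Give all element buses angle $0$. Give the chosen set buses angle $3u_0$ and the other set buses angle $0$. By Lemma 7 this serves the demand exactly, with nonnegative generation and idle batteries. So $s^*\ge1$.

Suppose instead that no exact cover exists, and consider any instant at which $sd$ is served. All element buses and internal buses balance at that instant. The elements of one set have angles within $O(\varepsilon)$ of each other. All switches at a set $S$ therefore have a common state $k_S$. Balance at an element $y$ gives

$$s=\sum_{S\ni y}k_S+O(n\varepsilon).$$

The sums are integers, so they are all equal. At $y_0$ the sum has a single term, so the common value is $-1$, $0$ or $1$.

If the value were $1$, then $k_S+k_{\{y_S\}}=1$ would force $k_S\in\{0,1\}$ for every original set $S$. The sets with $k_S=1$ would then form an exact cover, a contradiction. Hence $s\le O(n\varepsilon)$, which is at most $n^{-c}$ for large $n$. ∎

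Table I compares the two placements.

**TABLE I.** Worst-case guarantees on loadability under A0

| | Batteries at generators only | Batteries at every bus |
|---|---|---|
| Approximation factor on planar networks with $\Lambda=O(\log n)$ | $n^c$ is NP-hard for every $c$ | $O(\log^2n)$ |
| Approximation factor on all networks with $\Lambda=O(\log n)$ | $n^c$ is NP-hard for every $c$ | $O(\log^5n)$ |
| Guaranteed fraction of the DC value | $0$ | at least $4/15$; tends to $1/3$ as $H\to0$ |

## V. CONCLUSION

We have studied optimal power flow with storage without linearizing the flow law. On lossless networks with fixed voltage magnitudes, ideal batteries at every bus make the deliverable injections approximable by a semidefinite program. The factor is polylogarithmic in the number of buses and in the spread of the angle limits. The same batteries give the DC model a feasibility guarantee that does not depend on the network. Batteries at the generators alone give neither benefit.

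These are worst-case results for an idealized model, and they do not show that rapid cycling is economical. The batteries need little energy, but the power they exchange is comparable to the ratings of the adjacent lines. The nonlinear flows that they exploit are of third order in the angles, and losses could outweigh them. We have not optimized the constants in Theorem 1.

Three questions remain. First, we do not know whether $\kappa$ can be made constant, or at least independent of $\Lambda$. Second, it would be useful to know which placements between the two in Table I suffice for approximation. Third, a more realistic theory should include losses, reactive power limits and the dynamics of switching.

## REFERENCES

[1] K. M. Chandy, S. H. Low, U. Topcu, and H. Xu, "A simple optimal power flow model with energy storage," in *Proc. IEEE Conference on Decision and Control*, 2010.

[2] D. K. Molzahn and I. A. Hiskens, "A survey of relaxations and approximations of the power flow equations," *Foundations and Trends in Electric Energy Systems*, vol. 4, 2019.

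[3] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 27, 2012.

[4] D. Gayme and U. Topcu, "Optimal power flow with large-scale storage integration," *IEEE Transactions on Power Systems*, vol. 28, 2013.

[5] B. Zhang and D. Tse, "Geometry of injection regions of power networks," *IEEE Transactions on Power Systems*, vol. 28, 2013.

[6] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification, Parts I and II," *IEEE Transactions on Power Systems*, vol. 28, 2013.

[7] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM Journal on Optimization*, vol. 28, 2018.

[8] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Operations Research Letters*, vol. 47, 2019.

[9] F. Dörfler, M. Chertkov, and F. Bullo, "Synchronization in complex oscillator networks and smart grids," *Proceedings of the National Academy of Sciences*, vol. 110, 2013.

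[10] S. Jafarpour and F. Bullo, "Synchronization of Kuramoto oscillators via cutset projections," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

[11] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[12] S. Khot and A. Naor, "Linear equations modulo 2 and the $L_1$ diameter of convex bodies," *SIAM Journal on Computing*, vol. 38, 2008.

[13] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *Proc. IEEE Symposium on Foundations of Computer Science*, 1996.

[14] P. Klein, S. A. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *Proc. ACM Symposium on Theory of Computing*, 1993.

[15] S. Rao, "Small distortion and volume preserving embeddings for planar and Euclidean metrics," in *Proc. ACM Symposium on Computational Geometry*, 1999.

[16] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Physics Reports*, vol. 361, 2002.

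[17] C. Coffrin, H. L. Hijazi, and P. Van Hentenryck, "The QC relaxation: A theoretical and computational study on optimal power flow," *IEEE Transactions on Power Systems*, vol. 31, 2016.

[18] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 21, 1976.

[19] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Mathematical Programming*, vol. 86, 1999.

[20] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[21] M. E. Dyer and A. M. Frieze, "Planar 3DM is NP-complete," *Journal of Algorithms*, vol. 7, 1986.
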